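\documentclass[5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\med}{med}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Quota, house monotonicity, and own-population monotonicity are compatible for apportionment to any number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No apportionment rule for four or more states satisfies quota and avoids every population paradox. Varshney's recent four-state proof uses only transfers between two states whose own populations are unchanged. This raises the question of whether paradoxes with no third-party cause are also unavoidable. We prove that they are not. For any number of states, we construct a deterministic, homogeneous rule that satisfies quota, is house monotone, and never takes a seat from a state that grows while the other populations and the house size stay fixed. More strongly, the rule never moves a seat from a weakly growing state to a weakly shrinking one, even across house sizes, unless some third state has grown without losing seats or shrunk without gaining seats. Third states that remain larger than both states cause no paradox either. The construction allows a common minimum number of seats, with quotas adjusted accordingly. Conversely, with no minimum and with comparisons across house sizes, no quota rule gives the same protection against smaller third states when there are at least four states, or against third states of intermediate size when there are sufficiently many.
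\end{abstract}

\end{frontmatter}

\section{Introduction}

An apportionment rule divides a house of $h$ seats among states in proportion to their populations. Three requirements on such a rule are particularly easy to defend. \emph{Quota} asks that each state receive its exact share rounded down or up. \emph{House monotonicity} asks that enlarging the house cost no state a seat. \emph{Own-population monotonicity} asks that a state not lose a seat when its population increases and nothing else changes. Balinski and Young \cite{BY01} trace the third requirement to Erlang and Hylland. When it fails, a state can profit from being undercounted, and a party can profit when its supporters stay at home.

Each pair of these requirements is met by a classical rule. Hamilton's method satisfies quota and own-population monotonicity, but has the Alabama paradox. Divisor methods have both monotonicity properties, but violate quota. The Quota method of Balinski and Young \cite{BY75} satisfies quota and house monotonicity, but can punish growth. With five seats and populations $(2,2,2,5,12)$, it gives the fourth state two seats; with populations $(2,2,2,6,12)$, it gives that state one.

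The house monotone quota rules were characterized by Still \cite{Still} and by Balinski and Young \cite{BY79}, and more recently in polyhedral terms \cite{GPP,CCSTV}. These descriptions treat each population vector separately. For comparisons between population vectors, the main theorems on deterministic rules are negative. Full population monotonicity, which forbids every transfer from a weakly growing state to a weakly shrinking one, is incompatible with quota. Balinski and Young \cite{BY01} proved a version of this under regularity assumptions. G\"olz, Peters, and Procaccia \cite{GPP} removed those assumptions for five states, and Varshney \cite{Var} did so for four. Recent positive results use randomization: they give up quota or population monotonicity \cite{GPP}, let the house size fluctuate \cite{CCSTV}, or obtain monotonicity in distribution \cite{CGSTV,AMS}. To our knowledge, it was not known whether a deterministic rule can meet the three basic requirements for an arbitrary number of states.

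Varshney's proof suggests where to look. Every forbidden transfer in it takes place between two states whose populations are unchanged, so the paradox is always caused by someone else. We show that this is necessarily so: all paradoxes without a third-party cause can be removed at once while keeping quota. The rule we construct has three main features.
\begin{enumerate}
\item For any number of states, it satisfies quota, house monotonicity, and own-population monotonicity. No coalition can make all of its members gain seats by understating their populations.
\item Every population paradox that it exhibits, at equal or different house sizes, involves a third state that grew without losing seats or shrank without gaining seats (Theorem~\ref{thm:main}). There is also no paradox between two states when the other changes are confined to states larger than both (Corollary~\ref{cor:larger}).
\item It is explicit, homogeneous, and order preserving. It allows a common minimum, such as one seat per state, with quota measured against the shares adjusted for that minimum.
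\end{enumerate}
The restriction to larger third states is needed. With no minimum, protection against smaller third states across house sizes is incompatible with quota from four states onward, which strengthens Varshney's theorem. The same holds for third states of intermediate size once the number of states is large enough (Theorem~\ref{thm:impossible}).

The rule adds the states in increasing order of population. Each new state divides seats with the union of the smaller states by Webster's method, subject to a correction of at most one seat. Two ingredients are familiar: quota can be expressed through a time window for each seat, as in just-in-time scheduling \cite{SY}, and running a house monotone method down a tree preserves house monotonicity \cite{SSW}. The new ingredient is the correction. It keeps rounding errors from accumulating, and it is a median of three quantities that all respond monotonically to the data.

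\section{Model and two comparison lemmas}

There are $n$ states, each guaranteed $r$ seats, where $r\ge0$ is a fixed integer. The usual model is $r=0$. An input $(p,h)$ consists of a profile $p\in\R_{>0}^n$ and an integer $h\ge nr$; we write $P=\sum_i p_i$. A \emph{solution} $f$ assigns to each input a vector of integers $f_i(p,h)\ge r$ with sum $h$. The quota of state $i$ is
\[
 q_i=\max\{r,p_it\},\quad\text{with $t\ge0$ chosen so that }\sum_iq_i=h.
\]
This is $hp_i/P$ when $r=0$, and in general it is the fair share of \cite{BY01}. The solution satisfies \emph{quota} if always $f_i(p,h)\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$, or equivalently $|f_i(p,h)-q_i|<1$.

A \emph{comparison} is a pair of inputs $(p,h)$ and $(p',h')$, with allocations $a=f(p,h)$ and $a'=f(p',h')$. The house sizes may differ. State $i$ is a \emph{loser} if $a_i'<a_i$ and a \emph{gainer} if $a_i'>a_i$. As in \cite{GPP,Var}, there is a \emph{population paradox between $i$ and $j$} if
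\begin{equation}
 p_i'\ge p_i,\quad a_i'<a_i,\qquad p_j'\le p_j,\quad a_j'>a_j.
 \label{eq:paradox}
\end{equation}

\begin{definition}[Pure paradox]
A comparison is \emph{adverse} if every state with $p_i'>p_i$ is a loser and every state with $p_i'<p_i$ is a gainer. A \emph{pure paradox} is an adverse comparison that has both a loser and a gainer.
\end{definition}

Every pure paradox is a population paradox. A population paradox fails to be pure exactly when some third state has grown without losing seats or shrunk without gaining seats.

\begin{lemma}[Consequences]\label{lem:consequences}
A solution with no pure paradox has the following properties.
\begin{enumerate}
\item[(a)] It is house monotone.
\item[(b)] If all states in a nonempty set $C$ grow, the other populations are unchanged, and $h'\ge h$, then some state in $C$ is not a loser. In particular, the solution is own-population monotone.
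\item[(c)] There is no population paradox between $i$ and $j$ in which all other populations are unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
A violation of any of the three statements is an adverse comparison with a loser. It also has a gainer: in (a) and (b) because $h'\ge h$, and in (c) by \eqref{eq:paradox}.
\end{proof}

The \emph{size order} of a profile lists the states by increasing population, with ties broken by label.

\begin{lemma}[Sorting]\label{lem:sorting}
Consider an adverse comparison in which $a$ and $a'$ are nondecreasing along the size orders of $p$ and $p'$, respectively. Rearranging $(p,a)$ and $(p',a')$, each in its own size order, gives an adverse comparison with the same numbers of losers and gainers.
\end{lemma}

\begin{proof}
Suppose that $i$ precedes $j$ in the size order of $p$ and follows $j$ in that of $p'$. The two states cannot be tied at both profiles, so
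\[
 p_i'-p_i>p_j'-p_j,\qquad a_i'-a_i\ge a_j'-a_j.
\]
If $p_i'>p_i$, then $i$ is a loser, and hence so is $j$. Otherwise $p_j'<p_j$, so $j$ is a gainer, and hence so is $i$.

One size order can be turned into the other by adjacent transpositions of such inverted pairs. The losers therefore occupy the same set of ranks in both orders, as do the gainers, and every remaining state keeps its rank, population, and allocation. Among the losers, the coordinatewise inequalities $p'\ge p$ and $a'\le a-1$ survive sorting. Among the gainers, so do $p'\le p$ and $a'\ge a+1$.
\end{proof}

For an integer $\ell>r$, the \emph{claim} $(i,\ell)$ stands for the $\ell$th seat of state $i$. At each profile, a house monotone quota solution is described by a list of all claims, with positions numbered $nr+1,nr+2,\ldots$; a house of size $h$ grants the claims in positions at most $h$. We will use the following observation about two profiles $p,p'$.
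\begin{quote}
$(*)$ There are house sizes $h,h'$ at which $i$ is a loser and $j$ is a gainer if and only if some claim of $i$ precedes some claim of $j$ at $p$ and follows it at $p'$.
\end{quote}
For necessity, take the claims $(i,a_i)$ and $(j,a_j+1)$. For sufficiency, let $h$ be the position of the claim of $i$ at $p$, and $h'$ that of the claim of $j$ at $p'$.

\section{A quota solution with no pure paradox}

\begin{theorem}\label{thm:main}
For every number of states $n$ and every common minimum $r\ge0$, there is a deterministic solution that satisfies quota and has no pure paradox. It is invariant under scaling of $p$, never gives a strictly larger state fewer seats than a smaller one, and uses labels only to break ties between equal populations.
\end{theorem}

\begin{proof}
\

\noindent\emph{The construction.}

Number the states in size order, so that $p_1\le\cdots\le p_n$. The claim $x=(j,\ell)$ has a \emph{window} with endpoints
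\[
 \rho(x)=\frac{\ell-1}{p_j},\qquad \delta(x)=\frac{\ell}{p_j}.
\]
Put $G_k(t)=\sum_{j\le k}\max\{r,p_jt\}$. This continuous function equals $kr$ on $[0,r/p_k]$ and is strictly increasing and unbounded afterward. For each integer $m>kr$, define $t^k_m$ by
\[
 G_k(t^k_m)=m-\tfrac12.
\]
When $r=0$, this is $t^k_m=(m-\frac12)/(p_1+\cdots+p_k)$.

We build lists $L_1,\ldots,L_n$. The list $L_k$ contains all claims of states $1,\ldots,k$ in positions $kr+1,kr+2,\ldots$, with the claims of each state in increasing order. In $L_1$, the claim $(1,\ell)$ has position $\ell$.

Given $L_{k-1}$, write $t_m=t^{k-1}_m$. For each position $m$ of $L_{k-1}$, let
\begin{align*}
 \alpha_m&=\max\{\rho(x):x\text{ has position at most }m\},\\
 \beta_m&=\min\{\delta(x):x\text{ has position at least }m\}.
\end{align*}
The minimum exists because only the first remaining claim of each state matters. Let $c_m$ be \emph{the integer in $(p_k\alpha_m,\,p_k\beta_m]$ nearest to $p_kt_m$}, with ties broken upward. We show below that the interval contains an integer, so that $c_m$ is the median
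\begin{equation}
 c_m=\med\bigl\{\lfloor p_k\alpha_m\rfloor+1,\ \lfloor p_kt_m+\tfrac12\rfloor,\ \lfloor p_k\beta_m\rfloor\bigr\}.
 \label{eq:median}
\end{equation}
Form $L_k$ by inserting the claims of state $k$ into $L_{k-1}$ so that $(k,\ell)$ precedes the old claim in position $m$ exactly when $\ell\le c_m$. Finally, $f_i(p,h)$ is $r$ plus the number of claims of $i$ in positions at most $h$ of $L_n$.

We call $f$ the \emph{nested Webster solution}. When $r=0$, the middle term of \eqref{eq:median} alone would be Webster's method for state $k$ against the union of the smaller states. Table~\ref{tab:example} shows one insertion step.

\begin{table}[t]
\centering
\caption{The last insertion for $p=(3,4,5)$ and $r=0$. The correction acts at $m=1$. The first twelve seats go to states $3,2,1,3,2,3,1,2,3,1,3,2$.}
\label{tab:example}
\scriptsize
\setlength{\tabcolsep}{3.5pt}
\renewcommand{\arraystretch}{1.3}
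\begin{tabular}{@{}lccccccc@{}}
\toprule
$m$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
claim in $L_2$ & $(2,1)$ & $(1,1)$ & $(2,2)$ & $(1,2)$ & $(2,3)$ & $(1,3)$ & $(2,4)$\\
$5\alpha_m$ & $0$ & $0$ & $\frac54$ & $\frac53$ & $\frac52$ & $\frac{10}3$ & $\frac{15}4$\\
$5t_m$ & $\frac5{14}$ & $\frac{15}{14}$ & $\frac{25}{14}$ & $\frac52$ & $\frac{45}{14}$ & $\frac{55}{14}$ & $\frac{65}{14}$\\
$5\beta_m$ & $\frac54$ & $\frac53$ & $\frac52$ & $\frac{10}3$ & $\frac{15}4$ & $5$ & $5$\\
\midrule
$c_m$ & 1 & 1 & 2 & 3 & 3 & 4 & 5\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\emph{Two invariants.}

We prove by induction that $L_k$ is well defined and has the following properties.
\begin{enumerate}
\item[(I1)] If $x$ has position $m$ in $L_k$, then $\rho(x)<t^k_m<\delta(x)$. Equivalently,
$G_k(\rho(x))<m-\frac12<G_k(\delta(x))$.
\item[(I2)] If $x$ equals or precedes $y$ in $L_k$, then $\delta(y)-\rho(x)\ge1/p_k$.
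\end{enumerate}
Both are immediate for $L_1$. Assume them for $L_{k-1}$.

Since $t_m$ increases with $m$, (I1) gives $\alpha_m<t_m<\beta_m$. By (I2),
\[
 \beta_m-\alpha_m\ge1/p_{k-1}\ge1/p_k.
\]
This is the reason for adding states in size order. The interval $(p_k\alpha_m,p_k\beta_m]$ has length at least one, so it contains an integer. It also contains $p_kt_m$, and therefore contains the floor or the ceiling of $p_kt_m$. Hence
\begin{equation}
 p_k\alpha_m<c_m\le p_k\beta_m,\qquad |c_m-p_kt_m|<1.
 \label{eq:cm}
\end{equation}
All three terms of \eqref{eq:median} are nondecreasing in $m$, so $c_m$ is nondecreasing, and it tends to infinity by \eqref{eq:cm}. Every window endpoint of states $1,\ldots,k$ is at least $r/p_k$. Thus $c_m>r$, the list $L_k$ is well defined, and at every such endpoint $t$,
\begin{equation}
 G_k(t)=G_{k-1}(t)+p_kt.
 \label{eq:G}
\end{equation}

To check (I1), first let $x$ be an old claim with position $m$ in $L_{k-1}$. Its new position is $m+c_m$. By \eqref{eq:cm}, $p_k\rho(x)<c_m\le p_k\delta(x)$. Adding this to (I1) for $L_{k-1}$ and using \eqref{eq:G} gives (I1) for $x$ in $L_k$.

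Next let $x=(k,\ell)$. Let $m$ be the old position of the last old claim preceding $x$, with $m=(k-1)r$ if there is none. The position of $x$ is $m+\ell$. Since $\ell\le c_{m+1}$, \eqref{eq:cm} gives $\rho(x)<t_{m+1}$. If $m>(k-1)r$, then $\ell\ge c_m+1$ gives $\delta(x)>t_m$. Therefore
\[
 G_{k-1}(\rho(x))<m+\tfrac12,\qquad G_{k-1}(\delta(x))>m-\tfrac12,
\]
where the second inequality is trivial if $m=(k-1)r$. Adding $p_k\rho(x)=\ell-1$ and $p_k\delta(x)=\ell$, respectively, proves (I1).

Property (I2) is inherited for two old claims and is immediate for two new ones. If $x=(k,\ell)$ precedes the old claim $y$ with old position $m$, then $\ell\le c_m\le p_k\delta(y)$, so $\delta(y)\ge\rho(x)+1/p_k$. If the old claim $x$ with old position $m$ precedes $y=(k,\ell)$, then $\ell-1\ge c_m>p_k\rho(x)$, which gives the same conclusion. The induction is complete.

\medskip
\noindent\emph{Quota and order preservation.}

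Quota is trivial for $h=nr$. Otherwise let $a=f(p,h)$ and let $t$ solve $G_n(t)=h$, so that $t^n_h<t<t^n_{h+1}$. The claim $(i,a_i+1)$ has position at least $h+1$, so (I1) gives $p_it<a_i+1$. As $r\le a_i$, it follows that $q_i<a_i+1$. If $a_i>r$, the claim $(i,a_i)$ has position at most $h$, and (I1) gives $a_i-1<p_it\le q_i$. If $a_i=r$, then $a_i\le q_i$. Thus $|a_i-q_i|<1$.

If $j<k$ and $(j,\ell)$ has position $m$ in $L_{k-1}$, then
\[
 c_m>p_k\alpha_m\ge p_k(\ell-1)/p_j\ge\ell-1.
\]
So $(k,\ell)$ precedes $(j,\ell)$, and every allocation is nondecreasing along the size order. Scaling $p$ leaves the products in \eqref{eq:median} unchanged, and labels enter only through the size order.

\medskip
\noindent\emph{Excluding pure paradoxes.}

Take an adverse comparison. By Lemma~\ref{lem:sorting}, we may assume that both $p$ and $p'$ are sorted. Primes will denote objects constructed from $(p',h')$.

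The claims of states $1,\ldots,k$ granted in $a$ form an initial segment $S_k$ of $L_k$. Those granted in $a'$ form an initial segment $S_k'$ of $L_k'$. We prove that, for each $k$, one of the following holds.
\begin{enumerate}
\item[(E)] None of states $1,\ldots,k$ is a loser or a gainer.
\item[(D)] None of states $1,\ldots,k$ is a gainer, and $S_k$ is nonempty. Both the last claim of $S_k$ and the first claim after $S_k'$ in $L_k'$ belong to losers.
\item[(U)] Statement (D) holds with the two inputs exchanged.
\end{enumerate}
For $k=n$, each alternative excludes a pure paradox. For $k=1$, the assertion is clear.

Let $k\ge2$, and put $m=\sum_{j<k}a_j$ and $m'=\sum_{j<k}a_j'$. With the convention $c_{(k-1)r}=c'_{(k-1)r}=r$, the insertion rule gives
\begin{equation}
 c_m\le a_k\le c_{m+1},\qquad c'_{m'}\le a_k'\le c'_{m'+1}.
 \label{eq:sandwich}
\end{equation}
The segment $S_k$ ends with a claim of $k$ exactly when $a_k>c_m$; otherwise it ends as $S_{k-1}$ does. The first claim after $S_k'$ belongs to $k$ exactly when $a_k'<c'_{m'+1}$; otherwise it is the first claim after $S'_{k-1}$ in $L'_{k-1}$.

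\emph{Suppose (E) holds for $k-1$.} Since the comparison is adverse, $p_j'=p_j$ for all $j<k$. Hence $L'_{k-1}=L_{k-1}$ and $m'=m$. If $a_k'=a_k$, then (E) holds for $k$. Otherwise, by symmetry, assume $a_k'<a_k$. Then $p_k'\ge p_k$, and \eqref{eq:median} and \eqref{eq:sandwich} give
\[
 c_m\le c_m'\le a_k'<a_k\le c_{m+1}\le c'_{m+1}.
\]
Both claims named in (D) therefore belong to the loser $k$, and (D) holds for $k$.

\emph{Suppose (D) holds for $k-1$.} If $k$ is a loser, then each of the two claims named in (D) either belongs to $k$ or is the same as at level $k-1$, so (D) persists.

Assume instead that $a_k'\ge a_k$. Since the comparison is adverse,
\[
 p_k'\le p_k,\qquad p_j'\ge p_j\quad(j<k).
\]
In particular, $\rho'(x)\le\rho(x)$ and $\delta'(x)\le\delta(x)$ for every claim $x$ of a state $j<k$, and $G'_{k-1}\ge G_{k-1}$. By (D), $S'_{k-1}$ is a proper subset of $S_{k-1}$, so $m'+1\le m$.

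The first claim after $S'_{k-1}$ belongs to a loser, so it lies in $S_{k-1}$. Thus every claim in a position at most $m'+1$ of $L'_{k-1}$ has position at most $m$ in $L_{k-1}$. The last claim of $S_{k-1}$ also belongs to a loser, so it lies outside $S'_{k-1}$. Thus every claim in a position at least $m$ of $L_{k-1}$ has position at least $m'+1$ in $L'_{k-1}$. Together these facts give
\[
 \alpha'_{m'+1}\le\alpha_m,\qquad t'_{m'+1}\le t_m,\qquad \beta'_{m'+1}\le\beta_m.
\]
All six numbers are nonnegative and $p_k'\le p_k$. Comparing the medians \eqref{eq:median} term by term yields $c'_{m'+1}\le c_m$, and so
\[
 a_k'\le c'_{m'+1}\le c_m\le a_k\le a_k'.
\]
Equality holds throughout. State $k$ is not a gainer, and the two claims named in (D) are the same as at level $k-1$. Hence (D) holds for $k$.

The case in which (U) holds for $k-1$ is symmetric. This completes the induction and the proof.
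\end{proof}

The first $h-nr$ claims of $L_k$ depend only on the first $h-nr$ claims of $L_{k-1}$, and each $c_m$ can be evaluated from the current seat counts in $O(n)$ steps. The allocation can therefore be computed with $O(n^2h)$ arithmetic and rounding operations.

\begin{corollary}\label{cor:three}
For any number of states, quota, house monotonicity, and own-population monotonicity are compatible. They can be achieved by a solution under which, at a fixed house size, no coalition can make every member gain a seat by understating its members' populations.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:consequences}. For the last assertion, let $p$ be the reported profile, $p'$ the true one, and $C$ the set of states that understate.
\end{proof}

\begin{corollary}\label{cor:larger}
The nested Webster solution has no population paradox between $i$ and $j$ in which every other state whose population changes is strictly larger than both $i$ and $j$ at both profiles.
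\end{corollary}

\begin{proof}
Let $p_i'\ge p_i$ and $p_j'\le p_j$, and let a claim $x$ of $i$ precede a claim $y$ of $j$ at $p$. Move to $p'$ in three steps: lower $p_j$, change the third states, and raise $p_i$. The first and last steps keep $x$ before $y$, by Lemma~\ref{lem:consequences}(c) and $(*)$. In the middle step, the changing states exceed $\max\{p_i,p_j'\}$ both before and after. They are inserted after $i$ and $j$, and insertion never reorders old claims. Hence $x$ precedes $y$ at $p'$, and $(*)$ excludes the paradox.
\end{proof}

\section{Smaller and intermediate third states}

In this section $r=0$. Relative to a pair $\{i,j\}$, call a third state \emph{smaller}, \emph{intermediate}, or \emph{larger} if its population is strictly below, strictly between, or strictly above $p_i$ and $p_j$.

\begin{definition}[Immunity]
A solution is \emph{immune} to one of these types if there is no comparison with a loser $i$ and a gainer $j$ in which $p_i'=p_i$, $p_j'=p_j$, and every state whose population changes has that type relative to $\{i,j\}$ at both profiles.
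\end{definition}

Each kind of immunity is a special case of the prohibition used in \cite{Var}, and each implies house monotonicity by taking $p'=p$. By $(*)$, for a quota solution it means that changes of the given type do not affect how the claims of $i$ and $j$ are interleaved.

\begin{theorem}\label{thm:impossible}
Let $r=0$, with comparisons allowed across house sizes. Quota is compatible with immunity to larger states for every $n$. Even on integer profiles, it is incompatible with
\begin{enumerate}
\item[(a)] immunity to smaller states, for every $n\ge4$;
\item[(b)] immunity to intermediate states, for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

The bound in (a) is sharp, since Webster's method satisfies quota for three states \cite{BY80}. As in \cite{BY01,GPP}, both arguments use the quota of one dominant state to constrain the total allocation of the others.

\begin{proof}
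The first assertion follows from Corollary~\ref{cor:larger}.

\medskip
\noindent\emph{Smaller states.}

Suppose that a quota solution is immune to smaller states. Put $T=2(80n+1)$ and $x=2000nT$. We use forty profiles, indexed by $e\in\{1,2\}$ and $j\in\{1,\ldots,20\}$. In all of them, $p_n=400x$ and $p_{n-1}=2x$. If $e=2$, we also set $p_{n-2}=x$. The remaining states are called \emph{light} and have positive integer populations with sum $jn$. There is at least one light state because $n\ge4$.

For $\tau>0$, let $N_i(\tau)$ count the claims of $i$ that precede $(n,K)$, where $K=\lceil400\tau\rceil$. By immunity, $N_{n-1}$ is the same function at all forty profiles, and $N_{n-2}$ is the same at the twenty with $e=2$. Using these two functions, define
\begin{align*}
 E_1(\tau)&=N_{n-1}(\tau)-2\tau,\\
 E_2(\tau)&=N_{n-1}(\tau)+N_{n-2}(\tau)-3\tau.
\end{align*}
Let $R_{e,j}$ be the sum of $N_i$ over the light states at profile $(e,j)$.

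At each profile, $\sigma=(P-p_n)/p_n<1/100$. Quota for state $n$, just after and just before it receives its $K$th seat, gives
\[
 (K-1)\sigma-1<\sum_{i<n}N_i(\tau)<K\sigma+1.
\]
The sum is therefore within $1.01$ of $400\tau\sigma=(P-p_n)\tau/x$. For $\tau\in[100T,101T]$, the light states contribute $jn\tau/x\in[j/20,\,j/20+0.01]$ to the last expression. On this interval, then,
\begin{equation}
 \bigl|E_e(\tau)+R_{e,j}(\tau)-j/20\bigr|<1.02.
 \label{eq:light}
\end{equation}
When state $n$ receives its $K$th seat, its quota is below $K+1$, so the light states have total quota below $jn(K+1)/p_n<2$. Each $R_{e,j}$ is thus nondecreasing with values in $\{0,\ldots,2n\}$ on $[100T,101T]$. Divide this interval into $80n+1$ consecutive intervals of length two. On one of them, say $I$, all forty functions $R_{e,j}$ are constant.

Fix $e$, and write the infimum and supremum of $E_e$ on $I$ as $\mu-\omega/2$ and $\mu+\omega/2$. Choose $j$ so that $\mu-j/20$ is within $1/40$ of $\Z+\frac12$. Then $|\mu+R_{e,j}-j/20|\ge0.475$ on $I$, and \eqref{eq:light} gives $0.475+\omega/2\le1.02$. So both $E_1$ and $E_2$ have oscillation less than $1.1$ on $I$.

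It follows that, in the interior of $I$, the function $N_{n-1}$ has only unit jumps and has at least two of them. Let $u<v$ be consecutive ones. Suppose that a nondecreasing integer-valued function $N$ jumps at $u$ and $v$, and that $N(\tau)-\lambda\tau$ has oscillation less than $1.1$ on $I$. Put $\nu=N(v^-)-N(u^+)$. Comparing $u^+$ with $v^-$, and $u^-$ with $v^+$, gives
\[
 \lambda(v-u)-\nu<1.1,\qquad \nu+2-\lambda(v-u)<1.1.
\]
Hence $\lambda(v-u)$ is within $0.1$ of $\nu+1$. For $N=N_{n-1}$, this says that $2(v-u)$ is within $0.1$ of $1$, so $3(v-u)\in(1.35,1.65)$. For $N=N_{n-1}+N_{n-2}$, it says that $3(v-u)$ is within $0.1$ of an integer, a contradiction.

\medskip
\noindent\emph{Intermediate states.}

We use van Aardenne-Ehrenfest's theorem on irregularities of distribution, in the following finite form; see \cite{Schmidt} and \cite[Chapter~2]{KN}. For every $C$, all sufficiently large $m$, and all $x_1,\ldots,x_m\in[0,1)$, there are $k\le m$ and $t\in[0,1]$ such that
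\begin{equation}
 |F_k(t)-kt|>C,\quad\text{where } F_k(t)=\#\{i\le k:x_i<t\}.
 \label{eq:discrepancy}
\end{equation}

Suppose that a quota solution for $n=m+1$ states is immune to intermediate states. For $i\le m$, put $p_i=m!\,(m^2+i)$, and write $P_k=p_1+\cdots+p_k$. Let $p_n=M>P_m$ be a common multiple of $P_1,\ldots,P_m$. Let $T_i$ count the claims of $n$ that precede $(i,1)$ at this profile.

Fix $1\le j<k\le m$. The integer $d=P_k/j$ satisfies $p_k<d<M$. Change the populations of states $k+1,\ldots,m$ to $d$. These states are intermediate relative to $\{i,n\}$ for every $i\le k$, both before and after, so $T_1,\ldots,T_k$ are unchanged.

Put $K=M/d$ and take $h=K+j+m-k$. State $n$ has quota exactly $K$, each changed state has quota exactly one, and each of the first $k$ states has quota below one. Exactly $j$ of the first $k$ states therefore hold a seat, and
\[
 \#\{i\le k:T_i<K\}\le j\le\#\{i\le k:T_i\le K\}.
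\]
Let $\kappa=m!\,m^2/M$ and $x_i=\min\{\kappa T_i,\,1-1/(2m)\}$. Since
\[
 \frac{j-1}{k}<\frac{jm^2}{k(m^2+m)}\le\kappa K<\frac jk\le1-\frac1m,
\]
we obtain $F_k((j-1)/k)\le j\le F_k(j/k)$ for all $1\le j<k\le m$. Because $F_k$ is nondecreasing with values in $[0,k]$, this implies $|F_k(t)-kt|\le2$ for all $k\le m$ and $t\in[0,1]$. For large $m$, this contradicts \eqref{eq:discrepancy}.
\end{proof}

\section{Interpretation as symmetric quantization}

Varshney \cite{Var} views a quota solution as a rounding of the quota vector to a nearby lattice point. For a fixed profile and $r=0$, the nested Webster solution extends to a rounding that commutes with lattice translations and, apart from ties, with reflection in the origin. The reflection symmetry has a practical consequence. Although the construction treats states in size order, it has no long-run bias by size at generic profiles. Averaging over house sizes by equidistribution is a standard way to measure such bias \cite{Janson}.

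\begin{proposition}\label{prop:bias}
Let $r=0$, and let $p_1,\ldots,p_n$ be linearly independent over $\mathbb{Q}$. Under the nested Webster solution, for every state $i$,
\[
 \lim_{H\to\infty}\frac1H\sum_{h=1}^H\Bigl(f_i(p,h)-\frac{hp_i}{P}\Bigr)=0.
\]
\end{proposition}

\begin{proof}
Fix the sorted profile $p$. For $\phi\in\R^n$, run a two-sided version of the construction. State $j$ has a claim $(j,\ell)$ for every $\ell\in\Z$, with window endpoints $(\ell-1-\phi_j)/p_j$ and $(\ell-\phi_j)/p_j$. Put $G_k(t)=\sum_{j\le k}(p_jt+\phi_j)$, and add $\phi_k$ inside each floor in \eqref{eq:median}. Positions range over $\Z$. The claim $(1,\ell)$ starts in position $\ell$, and an insertion moves the old claim in position $m$ to position $m+c_m$.

The inductive proof of (I1) and (I2) applies with $p_kt+\phi_k$ in place of $p_kt$. Windows have length at most $1/p_1$, and successive $t_m$ differ by at least $1/P$. By (I1), the extrema $\alpha_m$ and $\beta_m$ are therefore attained within $P/p_1$ positions of $m$.

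Let $a_j(\phi,h)$ be the largest $\ell$ such that $(j,\ell)$ has final position at most $h$. Shifting time and renumbering claims give, for $s\in\R$ and $z\in\Z^n$,
\begin{align*}
 a(\phi+sp,h)&=a(\phi,h),\\
 a\bigl(\phi+z,\,h+\textstyle\sum_jz_j\bigr)&=a(\phi,h)+z.
\end{align*}
At $\phi=0$, (I1) places exactly the claims with $\ell\le0$ in the nonpositive positions. These claims have $\rho<0$, so they do not affect $\alpha_m$ or $\beta_m$ for $m\ge1$. Hence $a(0,h)=f(p,h)$ for $h\ge0$.

It follows that $\varepsilon(\phi)=a(\phi,\sum_j\phi_j)-\phi$ is well defined on the torus
\[
 \mathbb{T}=\{\phi\in\R^n:\textstyle\sum_j\phi_j\in\Z\}/\Z^n,
\]
and that $f(p,h)-hp/P=\varepsilon(hp/P)$. By (I1), $\varepsilon$ is bounded.

Call $\phi$ generic if, for every $k\ge2$, the number $p_kt+\phi_k$ lies outside $\Z$ whenever $t$ is a window endpoint of a state $j<k$, and outside $\Z+\frac12$ whenever $t$ is some $t_m^{k-1}$. The other points lie on countably many hyperplanes parallel to $p$, so they form a null set in $\mathbb{T}$. At a generic point, induction on $k$ shows that each $c_m$, and the claim in each given position, is locally constant: each depends on only finitely many positions of the previous list. Thus $\varepsilon$ is continuous almost everywhere, and so is Riemann integrable.

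At a generic point, neither the endpoint convention nor the tie rule in the definition of $c_m$ is used. The reflection
\[
 t\mapsto-t,\qquad (j,\ell)\mapsto(j,1-\ell),\qquad m\mapsto1-m
\]
then carries the construction for $\phi$ to that for $-\phi$, sending $(\alpha_m,t_m,\beta_m,c_m)$ to $(-\beta_m,-t_m,-\alpha_m,-c_m)$. Therefore $\varepsilon(-\phi)=-\varepsilon(\phi)$ almost everywhere, and $\varepsilon$ has integral zero.

The first $n-1$ coordinates identify $\mathbb{T}$ with $(\R/\Z)^{n-1}$, and $1,p_1/P,\ldots,p_{n-1}/P$ are linearly independent over $\mathbb{Q}$. By Weyl's theorem \cite[Chapter~1]{KN}, the points $hp/P$ are equidistributed in $\mathbb{T}$, which gives the stated limit.
\end{proof}

\section{Conclusion and applications}

The conflict between quota and population monotonicity comes entirely from the effects of third states. A single deterministic rule, for any number of states, stays within quota, avoids the Alabama paradox, and avoids every population paradox in which only the two states concerned have changed.

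For institutional design, this covers the disputes in which one count is corrected after the fact. A state that successfully challenges an undercount of its own population cannot lose a seat by doing so. In a party-list election, additional voters for one party cannot reduce its representation. The lists $L_n$ can also be read as schedules for a shared resource. With $r=0$, every client stays within one unit of its proportional service at all times, and raising one client's weight delays none of its turns.

Three questions remain. First, Theorem~\ref{thm:main} does not prevent state $i$ from losing a seat to a third state when people move from $j$ to $i$. We do not know whether a house monotone quota solution can always protect $i$ against such migration at a fixed house size. Second, Proposition~\ref{prop:bias} concerns averages over house sizes. It would be valuable to know whether a lottery over solutions with the properties in Corollary~\ref{cor:three} can give every state its exact quota in expectation at every input, as is possible without own-population monotonicity \cite{GPP}. Third, we have not determined the least number of states for which Theorem~\ref{thm:impossible}(b) holds.

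\section*{AI usage disclosure}
The results, proofs, and text of this paper were produced by Claude, an AI system.

\begin{thebibliography}{99}

\bibitem{BY01}
M.~L. Balinski, H.~P. Young, Fair Representation: Meeting the Ideal of One Man, One Vote, 2nd ed., Brookings Institution Press, 2001.

\bibitem{BY75}
M.~L. Balinski, H.~P. Young, The quota method of apportionment, Amer. Math. Monthly 82 (1975) 701--730.

\bibitem{Still}
J.~W. Still, A class of new methods for congressional apportionment, SIAM J. Appl. Math. 37 (1979) 401--418.

\bibitem{BY79}
M.~L. Balinski, H.~P. Young, Quotatone apportionment methods, Math. Oper. Res. 4 (1979) 31--38.

\bibitem{GPP}
P.~G\"olz, D.~Peters, A.~D. Procaccia, In this apportionment lottery, the House always wins, arXiv:2202.11061.

\bibitem{CCSTV}
J.~Cembrano, J.~Correa, U.~Schmidt-Kraepelin, A.~Tsigonias-Dimitriadis, V.~Verdugo, New combinatorial insights for monotone apportionment, Math. Oper. Res., doi:10.1287/moor.2024.0817; arXiv:2410.23869.

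\bibitem{Var}
L.~R. Varshney, Quota and population monotonicity across house sizes are incompatible for apportionment to four states, arXiv:2608.02759.

\bibitem{CGSTV}
J.~Correa, P.~G\"olz, U.~Schmidt-Kraepelin, J.~Tucker-Foltz, V.~Verdugo, Monotone randomized apportionment, arXiv:2405.03687.

\bibitem{AMS}
H.~Aziz, S.~Mackenzie, M.~Suzuki, Sampford apportionment satisfies threshold monotonicity, arXiv:2609.27956.

\bibitem{SY}
G.~Steiner, S.~Yeomans, Level schedules for mixed-model, just-in-time processes, Management Sci. 39 (1993) 728--735.

\bibitem{SSW}
U.~Schmidt-Kraepelin, W.~Suksompong, S.~Wijaya, On multi-level apportionment, arXiv:2511.10000.

\bibitem{BY80}
M.~L. Balinski, H.~P. Young, The Webster method of apportionment, Proc. Natl. Acad. Sci. USA 77 (1980) 1--4.

\bibitem{Schmidt}
W.~M. Schmidt, Irregularities of distribution, VII, Acta Arith. 21 (1972) 45--50.

\bibitem{KN}
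L.~Kuipers, H.~Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.

\bibitem{Janson}
S.~Janson, Asymptotic bias of some election methods, arXiv:1110.6369.

\end{thebibliography}

\end{document}
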